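# Simulating all first visits of a random walk in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to sample the order in which a random walk discovers the vertices of a graph, together with the edge that discovers each vertex. For total variation error $\epsilon$, the algorithm uses $m^{1+o(1)}\epsilon^{-o(1)}$ arithmetic operations on any directed graph with $m$ edges and arbitrary positive weights, even when the cover time is exponential. This answers a question raised by Kelner and Mądry and again by Schild. On strongly connected graphs with polynomially bounded hitting times, we also sample every first-visit time, including the cover time, to any fixed relative error.

The main tool is a data structure that samples the exit edge of a walk from a growing set of states. It takes subpolynomial amortized time per operation, provided that out-degrees are at most two and expected exit times are polynomially bounded.

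## 1 Introduction

This paper is about the following sampling problem.

> Given a directed graph $G$ with $n$ vertices, $m$ positively weighted edges and a start vertex $v_0$, run the random walk from $v_0$. List, in order, the edges that take it to a vertex it has not seen before.

We call this list the *first-visit transcript*. In a connected undirected graph, its edges form a weighted uniformly random spanning tree [A90, B89]. The transcript also records what the tree forgets, such as the range of the walk when it hits a given set, or the last vertex covered.

The transcript has fewer than $n$ entries. The walk behind it can take $\Theta(mn)$ steps in an unweighted undirected graph and $2^{\Omega(n)}$ steps in a directed one. Kelner and Mądry [KM09] asked whether such transcripts can be generated efficiently. Schild [S18] identified a jump to the next unvisited vertex as the ideal shortcut and left its implementation open. Earlier work takes one of three routes:

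- **One linear system per new vertex** [TDD24]. This takes $\tilde O(mn)$ time even when nearly-linear time solvers apply.
- **Shortcutting one walk across fixed regions** [KM09]. On sparse unweighted undirected graphs, this takes $\tilde O(n^{3/2})$ time.
- **Sampling only the tree.** The algorithms of [MST15, S18] condition on part of the tree and then restart the walk in a minor. The nearly-linear time samplers for spanning trees [ALOVV21] and for arborescences of Eulerian graphs [ET27] also return only the tree.

We know of no earlier bound below $n^{3/2}$ for the transcript, even on unweighted undirected graphs of bounded degree. Our main result applies to every finite Markov chain. Throughout, time counts arithmetic operations on real numbers.

**Theorem 1.1.** *Given a directed graph with $m$ edges and arbitrary positive weights, a start vertex, and $\epsilon\in(0,1/2)$, the first-visit transcript can be sampled to total variation error $\epsilon$ in $m^{1+o(1)}\epsilon^{-o(1)}$ time.*

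The overhead over $m$ is $\exp(O(\log^{2/3}(m/\epsilon)\log\log(m/\epsilon)))$. Restricting to undirected graphs and discarding the order recovers Theorem 1.2 of [S18]. Unlike Theorem 1.1 of that paper, our sampler is not exact.

Given a bound on hitting times, we can also say when each first visit happens.

**Theorem 1.2.** *Let $G$ be strongly connected, with all expected hitting times at most a given number $t_{\rm hit}$. Let $\epsilon,\delta\in(0,1/2)$. In time $m\delta^{-2}(mt_{\rm hit}/(\epsilon\delta))^{o(1)}$, one can output edges $e_1,\dots,e_{n-1}$ and numbers $\tilde t_1,\dots,\tilde t_{n-1}$ that can be coupled with the walk as follows. With probability at least $1-\epsilon$, the edges are its transcript, and $|\tilde t_i-t_i|\le\delta t_i$ for all $i$, where $t_i$ is the time at which $e_i$ is first crossed.*

### 1.1 Other contributions

Both theorems rest on a shortcutter for a set that changes. Consider a Markov chain with at most two edges out of each state, and an initially empty set $S$ of states. The operation $\mathtt{Insert}(x)$ adds $x$ to $S$ and supplies its outgoing edges and their probabilities. The operation $\mathtt{Exit}(x)$, for $x\in S$, returns an edge and a number.

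**Theorem 1.3 (Growing shortcutters).** *Let $N$ and $\delta\in[1/N,1/2]$ be given. Suppose that at most $N$ operations are made, possibly depending on earlier answers. Suppose also that the expected time to leave $S$ is always at most $N$ from every state. There is a data structure whose queries can be coupled with fresh walks so that, with probability at least $1-1/N$:*

- *(Correctness) Each $\mathtt{Exit}(x)$ returns the edge through which its walk from $x$ first leaves $S$, and the number of steps taken, to within a factor $1\pm\delta$.*
- *(Runtime) For every $q$, the first $q$ operations take $q\delta^{-2}N^{o(1)}$ time.*

When durations are not needed, we take $\delta=1/2$. The structure reads only the inserted states, and queries may start anywhere in $S$. This has two further consequences.

**Corollary 1.4.** *Let $G$ be a connected unweighted undirected graph, given by adjacency arrays. The following can be sampled to error $m^{-c}$, for any constant $c$.*

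1. *The first $k$ distinct edges crossed by the walk, in order, in $km^{o(1)}$ time with no preprocessing.*
2. *A full run of internal DLA, in $m^{1+o(1)}$ time. Here $n$ particles are released in turn from given vertices, and each settles at the first unoccupied vertex it reaches.*

Related dynamic algorithms maintain approximations to effective resistances and other walk statistics [DGGP19, GKP+26, PSYZ26]. We concatenate $n$ samples, so we need inverse-polynomial error in each sample at subpolynomial cost.

## 2 Algorithm Overview

### 2.1 Shortcutting a growing set

Our algorithm keeps the set $S$ of visited vertices. It samples the edge through which the walk leaves $S$, adds the new vertex to $S$, and repeats. For graphs of bounded degree and exit times at most $N$, the available methods compare as follows.

| Method | Preprocessing | Query |
|---|---|---|
| Offline [KM09] | $\tilde O(\lvert S\rvert\,\lvert\partial S\rvert)$ | $\tilde O(1)$ |
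| Online [S18] | none | $\tilde O(\lvert S\rvert)$ |
| Fixed set (Lemma 4.1) | $\lvert S\rvert N^{o(1)}$ | $N^{o(1)}$ |
| Growing set (Theorem 1.3) | $N^{o(1)}$ per insertion, amortized | $N^{o(1)}$ |

Each of the first three methods takes quadratic time if it is applied anew after every insertion. The logarithmic method [BS80] would split $S$ into batches by insertion time, but the walk may change batch at nearly every step. We keep the batches and change the region attached to each one.

**Key Idea 2.1.** Let $h(x)$ be the probability that the walk from $x$ stays in $S$ until a random clock rings. After a batch of insertions, build a shortcutter on the states where that batch raised $h$ noticeably.

Since $h$ only increases and is at most $1$, each state is in few regions. Since $h$ is a submartingale along the walk, the walk changes region only polylogarithmically often. Each region can be found by a local search, which estimates $h$ using the structure for a clock twice as fast.

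### 2.2 Shortcutting a fixed set

**Key Idea 2.2.** At a given time scale, either the walk is confined to small cells, or it spreads out. After it has spread out logarithmically many times, its future has an accurate low-rank description.

This resembles the dichotomy between small nonexpanding sets and low threshold rank in [ABS10]. As in [S18], our cells are level sets of potentials, with cores inside them. Covers built from random right-hand sides appear in [FGY25], and our random weights come from precision sampling [AKO11]. Running a burn-in and then forgetting the position is borrowed from parallel replica dynamics [LLLP12].

### 2.3 Removing the dependence on weights

**Key Idea 2.3.** While the walk seeks its next new vertex, only edges whose stationary flow is polynomially close to the flow out of $S$ matter. Heavier edges can be contracted, and lighter ones deleted.

Similar weight scales are used for trees in [S18, AHSS21]. In a directed graph, the stationary flow must first be computed. We do this by aggregation [SA61], and control the errors by entrywise perturbation bounds as in [O93].

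## 3 Preliminaries

**Model and notation.** Arithmetic, comparisons, square roots, reading the exponent of a number, and drawing a uniform number in $[0,1]$ each cost one unit. An algorithm that exceeds its time bound is stopped, and this counts as a failure.

We assume that $N$ exceeds a large constant, and put $L=\lceil\log_2N\rceil+1$. We write $\Xi$ for any factor $\exp(O(L^{2/3}\log L))=N^{o(1)}$. The symbol $c_0$ denotes a sufficiently large constant. A quantity is *negligible* if it can be made at most $N^{-c}$, for any desired constant $c$, by adjusting constants in the algorithm.

**Graphs.** Loops and parallel edges are allowed, and there are no isolated vertices. An edge $e$ goes from $e^-$ to $e^+$ and has weight $w_e$. Let $w(x)$ be the total weight leaving $x$. From $e^-$, the walk takes $e$ with probability $P(e)=w_e/w(e^-)$. It stops at a vertex with no outgoing edge.

To reduce out-degrees to two, replace the edges out of $x$ by a *decision tree*. This is a balanced binary tree rooted at $x$, with one leaf per edge. A node moves to a child with probability proportional to the weight below that child, and the leaf $e$ moves to $e^+$. The new chain has $O(m)$ states. Watched at the roots, it is the original walk.

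**Substochastic matrices.** The walk of a substochastic matrix $P$ moves from $x$ to $y$ with probability $P(x,y)$, and *dies* with the remaining probability. Its *last state* is the state from which it dies. Its *lifetime* is $\|(I-P)^{-1}\|_\infty$, the largest expected number of steps. Here $\|\cdot\|_\infty$ is the maximum absolute row sum. We write $P_Z$ for a principal submatrix.

In a *$\lambda$-run*, a clock rings with probability $\lambda$ after each nonfatal step. The run ends at the first ring or at death.

Suppose that we follow a $\lambda$-run until it ends or leaves a set $Z$, where $\lambda=0$ is allowed. The final step starts at the last state of the walk of $(1-\lambda)P_Z$. Given that state, the final step is an ordinary step conditioned on being final. When out-degrees are at most two, it can be sampled in constant time. So it always suffices to sample last states.

**Solvers.** We use the solver for row or column diagonally dominant systems in the following form.

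**Theorem 3.1 ([CKK+18], with the reductions of [CKP+16]).** *Let $P$ be substochastic, with at most $s\le N$ rows, $O(s)$ nonzero entries, and lifetime at most $N$. Fix a constant $c$. Given $b$, one can compute $(I-P)^{-1}b$ or $(I-P^T)^{-1}b$ to entrywise error $N^{-c}\|b\|_\infty$, with probability $1-N^{-c}$, in $sL^{O(1)}$ time.*

**Stationary flows.** Let $G$ be strongly connected, with stationary distribution $\pi$. The *flow* $c_e=\pi(e^-)P(e)$ is a circulation. Let $\phi(X)$ be the flow leaving a vertex set $X$, which equals the flow entering it.

An *excursion* from $x$ runs until the first return to $x$. An *$e$-cycle* starts at $e^+$ and ends upon crossing $e$. The next fact is the occupation identity for stopping times [AF02, Chapter 2].

**Fact 3.2.** *In expectation, an excursion from $x$ crosses an edge $f$ exactly $c_f/\pi(x)$ times, and an $e$-cycle crosses it $c_f/c_e$ times. Hence a walk from $e^-$, stopped upon crossing $e$, crosses $f$ at most $c_f/c_e$ times in expectation.*

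**Fact 3.3.** *Multiply each edge weight by a factor in $e^{\pm\eta}$.*

1. *The numbers $\pi(x)/w(x)$ change by factors in $e^{\pm n\eta}$, up to a common scaling.*
2. *Fix $v\in X\subsetneq V$. For the walk from $v$ stopped upon leaving $X$, the expected number of crossings of each edge changes by a factor in $e^{\pm2n\eta}$.*

Indeed, by the all-minors matrix-tree theorem [C82], the first numbers are proportional to polynomials in the weights, and the second are ratios of two polynomials. All these polynomials have nonnegative coefficients and degree at most $n$.

For any starting distribution and any possibly randomized stopping time $\sigma$ of finite mean, define the *density*
$$g(y)=\mathbf E\,\#\{t<\sigma:X_t=y\}\,/\,\pi(y).$$
The stopped walk crosses $f$ exactly $g(f^-)c_f$ times in expectation.

**Lemma 3.4.** *If $e$ goes from $y$ to $z$, then*
$$c_e|g(y)-g(z)|\le\Pr[\text{the walk visits }\{y,z\}\text{ before }\sigma]\le 1.$$

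*Proof.* Assume $y\ne z$. Call a visit to $y$ or $z$ a *switch* if the next visit to $\{y,z\}$ is to the other vertex. Let $u_y$ be $\pi(y)$ times the probability that a visit to $y$ is a switch, and define $u_z$ likewise.

By the Markov property, the expected numbers of switches at $y$ and $z$ before $\sigma$ are $u_yg(y)$ and $u_zg(z)$. The two kinds of switch alternate, so these numbers differ by at most the stated probability. A stationary start with a constant $\sigma\to\infty$ shows that $u_y=u_z$. Finally, $u_y\ge c_e$. ∎

Fact 3.2 and Lemma 3.4 remain true if $\pi$ and $c$ are scaled by a common factor.

## 4 Structure of the Paper and the Proof of Theorem 1.1

We use two supporting lemmas.

**Lemma 4.1 (Fixed shortcutters).** *Let $P$ be substochastic on a set $S$, with at most two nonzero entries per row. Suppose that $|S|$ and the lifetime are at most $N$. In $|S|\Xi$ time, one can build a structure that, with probability $1-N^{-10}$, has the following property. Given any $x\in S$, it samples the last state of the walk from $x$ to error $N^{-10}$ in $\Xi$ time.*

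**Lemma 4.2 (Flows).** *Let $G$ be strongly connected and $\eta\in(0,1/2)$. In $m(m/\eta)^{o(1)}$ time, one can compute numbers $\tilde c_e$ such that, with probability $1-\eta$, $\tilde c_e\in e^{\pm\eta}c_e$ for every edge.*

Section 5 proves Theorem 1.3 from Lemma 4.1. Section 6 proves Lemma 4.1. Section 7 proves Lemma 4.2 from Theorem 1.3. Here we derive the other results from these three.

### 4.1 Bounded hitting times

*Proof of Theorem 1.2.* Pad the decision trees with unary nodes so that every step of $G$ takes the same number $d=O(\log m)$ of steps. This gives $O(m\log m)$ states.

While some vertex is unvisited, insert the tree of the newest vertex and call $\mathtt{Exit}$ at its root. The answer identifies the next edge of the transcript. Exit times are at most $dt_{\rm hit}$, so Theorem 1.3 applies with $N=(mt_{\rm hit}/(\epsilon\delta))^{O(1)}$. Let $\tilde t_i$ be the sum of the first $i$ reported durations, divided by $d$. ∎

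*Proof of Corollary 1.4.* The expected time to cross any given edge in a given direction is polynomial in $m$, so we may take $N=m^{O(1)}$.

For part 1, use implicit decision trees over the adjacency arrays. Insert each node when it is first reached, and call $\mathtt{Exit}$ from it. Stop upon reaching a leaf of the $k$th distinct edge. Every inserted node lies above a leaf of one of these $k$ edges, so there are $O(k\log m)$ operations.

For part 2, let $S$ consist of the trees of the occupied vertices. Each particle needs at most one query, followed by the insertion of one tree. The last tree is not inserted. ∎

### 4.2 Arbitrary weights

It suffices to prove Theorem 1.1 for strongly connected graphs. To see this, suppose that the walk enters a strong component at $v$. If edges leave the component, redirect them to a new vertex $z$ and add an edge from $z$ to $v$. Sample the transcript of this graph and cut it after the edge into $z$. That edge tells us where the walk enters the next component. We allow error $\epsilon/n$ per component.

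So let $G$ be strongly connected, and put $\Lambda=(c_0m/\epsilon)^{10}$. Apply Lemma 4.2 with $\eta=1/\Lambda$, and assume that it succeeds.

For an integer $j$, call an edge *$j$-heavy* if $\tilde c_e\ge\Lambda^{j+2}$, *$j$-light* if $\tilde c_e<\Lambda^{j-2}$, and *$j$-medium* otherwise. The *$j$-parts* are the components formed by the $j$-heavy edges, ignoring directions. The graph $G_j$ consists of the $j$-medium edges, with weights $\tilde c$. Its vertices are the $j$-parts that these edges touch. Choose a representative vertex in each such part.

Each edge is medium for four values of $j$, so the graphs $G_j$ have total size $O(m)$. One union-find pass in decreasing order of $\tilde c$ builds them all. With union by size and time-stamped links, it also lets us find the $j$-part of any vertex in $O(\log n)$ time.

Before each step, send the walk on $G_j$ to a failure state with probability $\Lambda^{-5}$. At a part with no outgoing edge, send it there with probability $1$. Maintain a growing shortcutter for each nonempty $G_j$, using decision trees and $N=\Lambda^6$. The failure state is never inserted, so the bound on exit times holds.

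> **Transcript$(G,v_0)$.** Set $X=\{v_0\}$ and $v=v_0$. While $X\ne V$:
> 1. In every $G_j$, insert the part represented by $v$, if there is one.
> 2. Choose $j$ so that the largest $\tilde c_e$ on an edge leaving $X$ lies in $[\Lambda^j,\Lambda^{j+1})$.
> 3. Call $\mathtt{Exit}$ in $G_j$ from the part of $v$. Fail if this part is not in $G_j$, or if the walk reaches the failure state.
> 4. Output the returned edge $e$. Set $v=e^+$ and add $v$ to $X$.

Step 2 uses a heap. There are $O(m)$ shortcutter operations in total, so the runtime is $m\Lambda^{o(1)}$. At Step 3,
$$\Lambda^j/2\le\phi(X)\le2m\Lambda^{j+1}.\tag{1}$$
Therefore no $j$-heavy edge enters or leaves $X$. Thus $X$ is a union of $j$-parts, and the inserted parts of $G_j$ are exactly those contained in $X$.

Given a pair $(X,v)$, let $g$ be the density of the true walk from $v$, stopped upon leaving $X$. Call the pair *regular* if $g(y)\le\Lambda/\phi(X)$ for all $y$.

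**Proposition 4.3.** *With probability at least $1-n^2m/\Lambda$, all pairs (visited set, newest vertex) of the true walk are regular.*

*Proof.* Fix $i<n$, a vertex $y$ and an edge $f$ out of $y$. Let $(X,v)$ be the $i$th pair. Let $n_f$ count the crossings of $f$ from the discovery of $v$ until the walk leaves $X$. Then $\mathbf E[n_f\mid X,v]=g(y)c_f$.

If $e$ leaves $X$, this period starts no earlier than the first visit to $e^-$ and ends no later than the first crossing of $e$. By Fact 3.2,
$$\mathbf E\big[n_f\,\mathbf 1[e\text{ leaves }X]\big]\le c_f/c_e.$$
Multiplying by $c_e$ and summing over $e$ gives $\mathbf E[\phi(X)g(y)]\le m$. Apply Markov's inequality and a union bound over $i$ and $y$. ∎

**Proposition 4.4.** *At a regular pair, Step 3 with an exact shortcutter samples the true exit edge to error $O(n^2m/\Lambda)$.*

*Proof.* **The density is nearly constant on parts.** By Fact 3.2, an excursion from $y\in X$ leaves $X$ with probability at most $\phi(X)/\pi(y)$. A walk that reaches $y$ therefore makes at least $\pi(y)/\phi(X)$ visits there in expectation before leaving $X$. So it reaches $y$ with probability at most $g(y)\phi(X)$.

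For a $j$-heavy edge from $y$ to $z$ inside $X$, Lemma 3.4 and (1) now give
$$|g(y)-g(z)|\le(4m/\Lambda)\,(g(y)+g(z)).$$
Hence each $j$-part $K\subseteq X$ has a number $g_K\ge0$ with $g\in e^{\pm\eta}g_K$ on $K$, where $\eta=O(nm/\Lambda)$.

**Contracting heavy edges.** Obtain $G'$ from $G$ by identifying each $j$-part to a vertex and removing the $j$-heavy edges. For an edge $f$ of $G'$ with tail in $K\subseteq X$, put $w'_f=g(f^-)c_f/g_K$. If $g_K=0$, put $w'_f=\tilde c_f$ instead. In both cases $w'_f\in e^{\pm O(\eta)}\tilde c_f$.

The true expected crossing numbers are $a_f=g_Kw'_f$. Their outflow minus inflow at $K$ is $\mathbf 1[v\in K]$. These equations for the $g_K$ are exactly the nonsingular linear system that determines crossing numbers in $(G',w')$. So the walk on $(G',w')$, stopped upon leaving $X$, also has crossing numbers $a_f$.

By Fact 3.3, the walk on $(G',\tilde c)$ has crossing numbers in $e^{\pm O(n\eta)}a_f$. On edges leaving $X$, crossing numbers are exit probabilities. So its exit law is within $O(n\eta)$ of the true one.

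**Deleting light edges.** Regularity and (1) give $a_f\le4\Lambda^{1-j}\tilde c_f$. In expectation, the walk on $(G',\tilde c)$ thus crosses $O(m/\Lambda)$ light edges and takes $O(m\Lambda^3)$ steps. It can be coupled with the walk on $G_j$ until it takes a light edge or the latter fails. This happens with probability $O(m/\Lambda)$. ∎

*Proof of Theorem 1.1.* Couple the algorithm with the true walk, one new vertex at a time. By Propositions 4.3 and 4.4, the coupling fails with probability $O(n^3m/\Lambda)$. Lemma 4.2 and the $O(m)$ shortcutters add $O(1/\Lambda)$. The total is at most $\epsilon$. ∎

## 5 Maintaining Shortcutters Under Insertions

We now prove Theorem 1.3. Until the last paragraph of this section, we treat the fixed shortcutters of Lemma 4.1 as exact.

Let $S_i$ be the set after $i$ insertions. For $0\le j\le L$, an *$(i,j)$-run* is a $2^{-j}$-run of $P_{S_i}$. It ends either with a ring in $S_i$ or with an exit from $S_i$. Let $h_i^j(x)$ be the probability of a ring when starting from $x$, with $h_i^j=0$ outside $S_i$. This function is nondecreasing in $i$, and $h_0^j=0$.

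An $(i,j)$-run can be obtained by *thinning*: perform consecutive $(i,j-1)$-runs, and accept each ring with probability $1/2$. In particular,
$$h_i^{j-1}\le2h_i^j.\tag{2}$$

### 5.1 Blocks, regions and cores

The *block* ending at $b$ is the interval $I=(a,b]$, where $b-a$ is the largest power of two dividing $b$. Blocks of equal length are disjoint. The binary expansion of $i$ partitions $(0,i]$ into at most $L$ blocks, which we call the *blocks of $i$*.

Put $\Delta_I^j=h_b^j-h_a^j\ge0$. Then $h_i^j$ is the sum of $\Delta_I^j$ over the blocks of $i$. Let $\gamma=1/(16L^2)$.

**Invariant 5.1.** *For every completed block $I$ and every $1\le j\le L$, we store a region $Z_I^j$ and a core $C_I^j$ with*
$$\{\Delta_I^j\ge2\gamma\}\subseteq Z_I^j\subseteq\{\Delta_I^j\ge\gamma\},\qquad\{\Delta_I^j\ge4\gamma\}\subseteq C_I^j\subseteq\{\Delta_I^j\ge3\gamma\}.$$
*We also store a fixed shortcutter for $(1-2^{-j})P_{Z_I^j}$.*

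Nothing is ever discarded, so the following procedure works for past values of $i$ as well.

> **Run$(i,j,x)$.** If $j=0$, simulate the single step directly. Otherwise repeat the following, updating $x$, until the run ends.
> - If $x\in C_I^j$ for some block $I$ of $i$, make an *$I$-move*: use the stored shortcutter to follow the run until it ends or leaves $Z_I^j$.
> - Otherwise call Run$(i,j-1,x)$. An exit ends the run. A ring ends it with probability $1/2$.

By the strong Markov property, the procedure samples the outcome of an $(i,j)$-run exactly. The invariant is needed only for its speed.

**Proposition 5.2.** *Under Invariant 5.1, Run makes $L^{O(1)}$ moves and recursive calls, except with negligible probability.*

*Proof.* **Moves at scale $j$.** View the procedure as observing an $(i,j)$-run at a sequence of stopping times. For $a\le i$, let $M^a_t=h_a^j(X_t)$ while the run lasts. Afterwards, let $M^a_t$ be $1$ if the run ended with a ring in $S_a$, and $0$ otherwise.

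This process has zero drift in $S_a$, and equals zero at states outside $S_a$. It is therefore a submartingale with values in $[0,1]$. For stopping times $\sigma\le\tau$ we have $\mathbf E[M^a_\sigma(M^a_\tau-M^a_\sigma)]\ge0$, so
$$\mathbf E(M^a_\tau-M^a_\sigma)^2\le\mathbf E(M^a_\tau)^2-\mathbf E(M^a_\sigma)^2.$$
Hence its squared increments over the moves have expected sum at most $1$.

Let $I=(a,b]$. An $I$-move that does not end the run takes $\Delta_I^j=M^b-M^a$ from at least $3\gamma$ to below $2\gamma$. The squared increments of $M^a$ and $M^b$ over this move sum to at least $\gamma^2/2$. So there are at most $4/\gamma^2$ such $I$-moves in expectation. Over all blocks, the expected number of moves is at most $1+4L/\gamma^2=O(L^5)$.

**Calls to scale $j-1$.** If $x$ is in none of the cores, then $h_i^j(x)<4\gamma L=1/(4L)$. By (2), the recursive call exits with probability at least $1-1/(2L)$. The expected number of such calls is therefore at most $1+1/L$.

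**Total cost.** Let $E_j$ be the largest expected number of moves and calls at all scales, over all starting states. Then $E_j\le O(L^5)+(1+1/L)E_{j-1}$, which gives $E_j=O(L^6)$ for $j\le L$.

At any point of the execution, what remains is at most one fresh run at each scale. Its expected cost is $O(L^7)$. Applying Markov's inequality to $O(L)$ consecutive stretches proves the claim. ∎

### 5.2 Finding the regions

The $b$th insertion completes one block $I=(a,b]$. We build its regions for $j=1,\dots,L$, in this order.

To *test* a state $x$ at scale $j$, estimate both $h_a^j(x)$ and $h_b^j(x)$ to within $\gamma/4$. For each, use $O(L/\gamma^2)$ independent runs obtained by thinning from scale $j-1$, which is already available. By Hoeffding's inequality and Proposition 5.2, a test is accurate and takes $\Xi$ time, except with negligible probability.

Put $x$ in $Z_I^j$ if the estimate of $\Delta_I^j(x)$ is at least $3\gamma/2$. Put it also in $C_I^j$ if the estimate is at least $7\gamma/2$.

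We first test the states of $S_b\setminus S_a$ and their in-neighbors in $S_b$. Whenever a state joins $Z_I^j$, we test its untested in-neighbors in $S_b$. When the search ends, we build the fixed shortcutter.

**Proposition 5.3.** *If all tests are accurate, Invariant 5.1 holds. The first $q$ insertions make $qL^{O(1)}$ tests and build regions of total size $qL^{O(1)}$.*

*Proof.* **Invariant.** Write $\Delta=\Delta_I^j$ and $\lambda=2^{-j}$. It suffices to show that every $x$ with $\Delta(x)\ge2\gamma$ is tested. We use downward induction on $\Delta(x)$.

If $x$ is not among the initial tests, then $x\in S_a$ and $x$ has no edge into $S_b\setminus S_a$. Conditioning on the first step gives
$$\Delta(x)=(1-\lambda)\sum_yP(x,y)\Delta(y).$$
So some out-neighbor $y$ has $\Delta(y)>\Delta(x)$. By induction, $y$ is tested and joins the region. Then $x$ is tested.

**Size.** Fix a scale and a block length. The corresponding values $\Delta_I^j(x)$ sum to at most $1$, because the blocks are disjoint. So $x$ lies in at most $1/\gamma$ of these regions, and it is newly inserted in at most one of these blocks. The states of $S_q$ have at most $2q$ outgoing edges in total. Hence there are $O(q/\gamma)$ tests for each of the $O(L^2)$ choices of scale and length. ∎

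### 5.3 Answering queries

We measure time with a clock that slows down, as in approximate counting [M78]. Let $q_0=\lceil c_0L/\delta^2\rceil$.

To answer $\mathtt{Exit}(x)$, perform consecutive runs in the current set until one exits. Use $q_0$ runs at each of the scales $0,1,\dots,L-1$, and use scale $L$ from then on. Let $\mu_k=2^j$ if run $k$ has scale $j$, and let $\Sigma_k=\mu_1+\dots+\mu_k$. If run $k$ exits, return its exit edge and $\Sigma_k$.

*Proof of Theorem 1.3.* The runs concatenate to a fresh walk, so the edge is correct. A run at scale $L$ rings with probability at most $2^{-L}N\le1/2$. So a query uses $O(q_0L)$ runs, except with negligible probability.

Draw the gaps between rings in advance. They are independent geometric variables with means $\mu_k$. Let $\Gamma_k$ be their partial sums. If run $k$ exits, the true duration lies in $(\Gamma_{k-1},\Gamma_k]$.

For $k\le q_0$, all gaps equal $1$ and the answer is exact. For $k>q_0$, we have $\mu_k\le2\Sigma_{k-1}/q_0$. Bernstein's inequality then gives
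$$\Pr\big[|\Gamma_k-\Sigma_k|>\delta\Sigma_k/4\big]\le2e^{-\Omega(\delta^2q_0)}.$$
After a union bound over $k$, the duration is within $\delta\Sigma_k/2$ of $\Sigma_k$. This gives the required relative error.

The runtime follows from Propositions 5.2 and 5.3 and Lemma 4.1. Every probability bound above holds conditionally on the entire past, so operations may be adaptive.

Finally, at most $N^4$ fixed shortcutters are built or queried. Replacing the exact ones by those of Lemma 4.1 adds $O(N^{-6})$ to the failure probability. ∎

## 6 Computing Shortcutters for a Fixed Set

We prove Lemma 4.1 by a recursion that reduces either the number of states or the lifetime. Let
$$r=2^{\lceil L^{2/3}\rceil},\qquad\kappa=2^{\lceil L^{1/3}\rceil}.$$
An instance is a matrix $P$ on a set $S$, together with a bound $T\le N$ on its lifetime. The law of the last state is given by the stochastic matrix $D=(I-P)^{-1}\operatorname{diag}(\mathbf 1-P\mathbf 1)$.

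If $|S|\le r$, compute $D$ by Gaussian elimination. If $T\le\kappa$, answer queries by simulating $O(\kappa L)$ steps, which has negligible error. Otherwise let $\lambda=\kappa/T$, and let
$$R=\lambda\big(I-(1-\lambda)P\big)^{-1}P.$$
The entry $R(x,y)$ is the probability that a $\lambda$-run from $x$ ends with a ring at $y$.

### 6.1 Building cells

We construct *cells* $Z_B\subseteq S$ with *cores* $C_B\subseteq Z_B$. Let $W$ be the union of the cores.

The procedure $\mathtt{Leave}$ follows the walk until it dies or lies outside $W$. While the walk is in $W$, the procedure picks a core $C_B$ containing the current state. It then makes a *$B$-move*, which follows the walk until it dies or leaves $Z_B\cap W$.

**Proposition 6.1.** *Using $O(rL^2)$ solves, one can find cells, cores, and a positive vector $\nu$ of total mass at most $3$ with the following properties, except with negligible probability.*

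- *(Size) Each cell has at most $2|S|/r$ states.*
- *(Overlap) Each state lies in $O(L^2)$ cells.*
- *(Spreading) For $x\notin W$, the entries with $R(x,y)\ge4r\nu(y)$ sum to at most $1/8$.*
- *(Few moves) From any state, $\mathtt{Leave}$ makes $O(\kappa L^2)$ moves in expectation.*

*Proof.* With one solve, compute $\nu$ of total mass at most $3$ such that
$$\nu(y)\ge\frac1{|S|}\Big(1+\sum_xR(x,y)\Big).$$
Let $\beta=c_0L$. Draw independent uniform numbers $\xi_y\in(0,1)$, and put
$$\omega_y=\min\{\beta/\xi_y,\ 1/(r\nu(y))\}.$$
Since $\omega_y\le N$, we have $\mathbf E\,\omega_y\le\beta(1+\ln N)=O(L^2)$. Both sums below have independent terms in $[0,1]$. By Chernoff bounds, except with negligible probability,
$$\sum_yr\nu(y)\omega_y=O(rL^2),\qquad\sum_y\min\{1,R(x,y)\omega_y\}=O(L^2)\ \text{ for all }x.$$

Greedily partition $S$ into $O(rL^2)$ buckets $B$, each with $\sum_{y\in B}\nu(y)\omega_y\le2/r$. Define $f_B(x)=\sum_{y\in B}R(x,y)\omega_y$. Then
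$$\sum_B\min\{1,f_B(x)\}=O(L^2)\quad\text{for all }x.\tag{3}$$
Compute each $f_B$ to within $1/2$ by one solve. Thresholding at $3/2$ and $7/2$ gives sets with
$$\{f_B\ge2\}\subseteq Z_B\subseteq\{f_B\ge1\},\qquad\{f_B\ge4\}\subseteq C_B\subseteq\{f_B\ge3\}.$$

**Size and overlap.** We have $|Z_B|\le\sum_xf_B(x)\le|S|\sum_{y\in B}\nu(y)\omega_y\le2|S|/r$. The overlap bound follows from (3).

**Spreading.** Suppose that $R(x,y)\ge4r\nu(y)$ and $\xi_y\le\beta R(x,y)/4$. Then $R(x,y)\omega_y\ge4$, so $x\in W$. If the entries satisfying the first condition sum to more than $1/8$, then $x\notin W$ has probability at most $e^{-\beta/32}$. Take a union bound over $x$.

**Few moves.** For the analysis, cut the walk into $\lambda$-runs with an independent clock. The expected number of runs is at most $1+\lambda T=1+\kappa$.

Consider one run, started at $x$. Since $f_B\ge(1-\lambda)Pf_B$, the process $f_B(X_t)$, set to zero when the run ends, is a nonnegative supermartingale. It reaches $3$ with probability at most $\min\{1,f_B(x)\}$. Whenever it is below $2$, it returns to $3$ with probability at most $2/3$.

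Every $B$-move starts where $f_B\ge3$. If another move follows, the $B$-move ends where $f_B<2$. So the expected number of $B$-moves begun during this run is at most $3\min\{1,f_B(x)\}$. Sum over $B$ using (3), and then over the runs. ∎

### 6.2 The long-term behavior has low rank

Let $S_0=S\setminus W$. A *round* from a state of $S_0$ is a $\lambda$-run followed by $\mathtt{Leave}$. Let $J(y,z)$ be the probability that $z$ is the first state of $S_0$ on the walk from $y$, counting time zero. One round has the substochastic transition matrix $A=R_{S_0,S}J$.

**Proposition 6.2.** *For every $k$, the matrix $A^{2k}$ is within $2^{-k}$ in $\|\cdot\|_\infty$ of a matrix of rank $O(kr^2)$.*

*Proof.* Let $\mu=\nu^TJ/3$ and $r'=12r$. The vector $\mu$ is positive on $S_0$ and has mass at most $1$. By the spreading property, $A=A_1+A_2$ with both terms nonnegative, $A_1(x,z)\le r'\mu(z)$, and $\|A_2\|_\infty\le1/8$.

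For each $x$ we have $\sum_zA_1(x,z)^2/\mu(z)\le r'$. Therefore $A_1$ has norm at most $\sqrt{r'}$ as a map from $\ell_2(\mu)$ to $\ell_\infty$. Its squared Hilbert–Schmidt norm on $\ell_2(\mu)$ is also at most $r'$.

Truncate its singular value decomposition on $\ell_2(\mu)$ at $1/(4\sqrt{r'})$. This gives a matrix $A_1'$ of rank at most $16r'^2$. Since $\|f\|_{\ell_2(\mu)}\le\|f\|_\infty$, we get $\|A_1(A_1-A_1')\|_\infty\le1/4$. Moreover, $A^2-A_1^2=AA_2+A_2A_1$ has norm at most $1/4$.

So $A^2=F+E$, where $F=A_1A_1'$ and $\|E\|_\infty\le1/2$. The identity
$$A^{2k}-E^k=\sum_{i=0}^{k-1}E^iFA^{2(k-1-i)}$$
finishes the proof. ∎

Let $M=A^{2k}D_{S_0,S}$. The entry $M(x,y)$ is the probability that the walk from $x$ survives $2k$ rounds and has last state $y$. We factor $M$ with the randomized range finder of [HMT11]. We include the analysis because our matrix products are inexact.

**Proposition 6.3.** *For a suitable $k=O(L)$, one can compute in $|S|(rL)^{O(1)}$ time a product $Q\Theta$ of inner dimension $O(kr^2)$ such that, except with negligible probability, every entry of $M-Q\Theta$ is negligible.*

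*Proof.* By Proposition 6.2, there is a matrix $M'$ with $\|M-M'\|_\infty\le2^{-k}$ and rank at most a known number $\rho=O(kr^2)$. We may take $\rho\le|S|$.

Each of $R$, $J$ and $D$ can be applied with one solve, and so can their transposes. For $J$, the rows in $W$ are $(I-P_W)^{-1}P_{W,S_0}$. These matrices are substochastic, so errors only add along a product, in $\ell_\infty$ for $M$ and in $\ell_1$ for $M^T$. Thus $O(k)$ solves apply $M$ or $M^T$ to any inverse-polynomial accuracy.

Let $\Omega$ be an $|S|\times\rho$ matrix with independent uniform entries in $[-1,1]$. Compute $Y$ within $2^{-k}$ of $M\Omega$ entrywise. Let the columns of $Q$ be an orthonormal basis for the range of $Y$, and compute $\Theta$ as $Q^TM$ with negligible error.

Write $M'=M'UU^T$, where $U$ has $\rho$ orthonormal columns. The square matrix $\Phi=U^T\Omega$ has independent columns. The inner product of a column with any fixed unit vector has density at most $\sqrt N$, because a unit vector in $\mathbb R^S$ has a coordinate of magnitude at least $N^{-1/2}$.

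Consequently, except with probability $N^{2-c}$, each column of $\Phi$ is at distance at least $N^{-c}$ from the span of the others. In that case $\|\Phi^{-1}\|_2\le N^{c+1}$. Since $M'=M'\Omega\Phi^{-1}U^T$,
$$(I-QQ^T)M'=(I-QQ^T)(M'\Omega-Y)\Phi^{-1}U^T.$$
The entries of $M'\Omega-Y$ have magnitude at most $2^{1-k}$. Hence $\|(I-QQ^T)M\|_2\le2^{-k}N^{c+O(1)}$. Choose $k=O(L)$ large enough in terms of $c$. ∎

### 6.3 The recursion

Build shortcutters recursively for two kinds of children:

- *Size children:* the matrices $P_{Z_B\cap W}$, with lifetime bound $T$. These perform $B$-moves.
- *One time child:* the matrix $(1-\lambda)P$, with lifetime bound $T/\kappa$. This performs $\lambda$-runs.

If $S_0\ne\emptyset$, also store $Q$ and the prefix sums of the rows of $\Theta$.

> **LastState$(x)$.**
> 1. Apply $\mathtt{Leave}$, reaching a state $x_0\in S_0$. Then perform $2k$ rounds. If the walk dies at any point, return its last state.
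> 2. Otherwise forget the current position, and sample $y$ with probability proportional to $M(x_0,y)$.

*Proof of Lemma 4.1.* **Correctness.** Given $x_0$, Step 2 is reached with probability $p=\sum_yM(x_0,y)$. So it returns $y$ with overall probability $M(x_0,y)$. With exact subroutines, the output therefore has the right law.

To implement Step 2, note that any prefix sum of $M(x_0,\cdot)$ can be evaluated in $O(\rho)$ time with negligible error $\eta$. Draw a uniform $\xi\in[0,1]$, and binary search for $\xi$ times the approximate total. Every comparison agrees with the exact one unless $\xi p$ is within $2\eta$ of a true prefix sum. This has probability at most $4\eta|S|/p$. Since Step 2 is reached with probability $p$, its contribution to the error is negligible.

We stop $\mathtt{Leave}$ after $O(\kappa L^3)$ moves. By Proposition 6.1 and repeated use of Markov's inequality, this also adds negligible error.

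**Runtime.** A query makes $O(\kappa L^4)$ calls to size children and $O(L)$ calls to the time child. A path in the recursion has at most $d_1=O(L^{1/3})$ size steps and $d_2=O(L^{2/3})$ time steps. There are at most $2^{d_1+d_2+1}$ patterns of such steps. The total number of calls per query is therefore at most
$$2^{d_1+d_2+1}\,O(\kappa L^4)^{d_1}\,O(L)^{d_2}\le\Xi.$$
By the overlap bound, the instances have total size at most $2^{d_1+d_2+1}O(L^2)^{d_1}|S|\le|S|\Xi$. Each call costs $(rL)^{O(1)}\le\Xi$ outside its children, and so does preprocessing per state.

Summing the negligible errors over all calls, and the negligible failure probabilities over all instances, proves the lemma. ∎

## 7 Approximating the Stationary Flow

It remains to prove Lemma 4.2, for which it suffices to approximate $\pi$ entrywise. Decision trees preserve the ratios of $\pi$ at the original vertices, so we assume that out-degrees are at most two. In this section, $\Lambda=(c_0m/\eta)^{10}$.

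We maintain a partition of $V$ into *groups* and a positive vector $p$ on $V$. Initially the groups are singletons and $p=\mathbf 1$. Write $[x]$ for the group of $x$. An edge is *live* if it joins different groups.

Let $H$ be the graph of live edges on the groups, with weights $w_e=p(e^-)P(e)$. The outgoing edges of each group are kept in a balanced search tree with subtree sums, which also serves as its decision tree. When one group remains, we halt and output $p$, normalized.

### 7.1 Merging groups

> **Tighten$(F)$**, for a nonempty set $F$ of live edges.
> 1. Consider the walk on $H$ from a uniformly random group touched by $F$. Stop it after it crosses an edge outside $F$, and also with probability $\Lambda^{-15}$ after each step. Let $\nu(K)$ be the expected number of steps taken from $K$. Compute $\tilde\nu$ within $1$ of $\nu$ by one solve of size $O(|F|)$.
> 2. *Select* each $e\in F$ with $\tilde\nu([e^-])\,w_e/w([e^-])\ge\Lambda+1$.
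> 3. On each group $K$ touched by a selected edge, multiply $p$ by $\tilde\nu(K)/w(K)$. Merge each connected component of selected edges into one group.

Rescaling $p$ on a whole group does not change the walk on $H$. So we may divide the multipliers in each component by that of its group of largest total degree in $G$, and update only the other groups. All merges then cost $\tilde O(m)$ in total.

Let $a_e$ be the expected number of crossings of $e$ in Step 1. Edges outside $F$ have $a_e\le1$. Hence, for every live edge,
$$a_e\ge2\Lambda\ \Longrightarrow\ e\text{ is selected}\ \Longrightarrow\ a_e\ge\Lambda.\tag{4}$$

Let $\pi_H$ and $\hat c$ be the stationary distribution and flow of $H$. Put $z(K)=\pi_H(K)/w(K)$, with $z=1$ if there is one group. Up to scaling, $z$ is the unique vector that makes $w_ez([e^-])$ a circulation.

**Proposition 7.1.** *If all solves succeed, then at all times $p(x)z([x])\in e^{\pm O(n^3/\Lambda)}\pi(x)$ for all $x$, up to a common scaling.*

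*Proof.* Initially this holds with no error. Suppose that the multipliers of a merge were exactly proportional to $z$ on each component. Then the products $p(x)z([x])$ would not change, because a circulation remains a circulation when vertices are identified.

Let $g=\nu/\pi_H$ be the density in Step 1, so that $\nu(K)/w(K)=g(K)z(K)$. A selected edge has $\hat c_eg([e^-])\ge\Lambda$. By Lemma 3.4, the values of $g$ at its two ends differ by a factor $1\pm1/\Lambda$, and both ends have $\nu\ge\Lambda-1$.

So the actual multipliers are proportional to $z$ on each component, up to $e^{\pm O(n/\Lambda)}$. By Fact 3.3, the products change by $e^{\pm O(n^2/\Lambda)}$, up to scaling. Fewer than $n$ calls merge anything. ∎

In particular, the output is accurate once a single group remains. From now on we scale $\pi_H$ so that $c_e/2\le\hat c_e\le2c_e$ for all live edges.

### 7.2 Choosing where to merge

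The procedure $\mathtt{Probe}(x)$ runs the walk on $H$ from $[x]$, stops it with probability $\Lambda^{-11}$ after each step, and returns the set $F$ of edges crossed. We implement it with a new growing shortcutter on the nodes of the decision trees, inserting each node when it is first reached. With $N=\Lambda^{12}$, Theorem 1.3 gives runtime $|F|\Lambda^{o(1)}$.

> **Stationary$(G)$.** For $s=2,4,\dots,2^{\lceil\log_2n\rceil}$:
> 1. Perform $\lceil2(n/s)\ln\Lambda\rceil$ *trials*. A trial picks a uniform $x\in V$ and repeats $\mathtt{Tighten}(\mathtt{Probe}(x))$. It ends, abandoning its current probe, once the sizes of its sets $F$ total more than $32s\log_2\Lambda$.
> 2. Apply $\mathtt{Tighten}$ to all live edges.

The runtime is $m\Lambda^{o(1)}$. Except with probability $O(1/\Lambda)$, all solves succeed and all probes agree with true walks. We assume this below.

### 7.3 All groups are eventually merged

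A *cluster* is a connected component of the edges with $c_e>\theta$, for some $\theta\ge0$, ignoring directions. The clusters form a laminar family with fewer than $2n$ members.

For a cluster $C$, let $\theta(C)$ be the largest flow on an edge with exactly one end in $C$, and let $\theta(V)=0$. Then $C$ is connected by edges of flow greater than $\theta(C)$. Call $C$ *settled* if every live edge inside it has $c_e\le\Lambda^2\theta(C)$. A settled cluster stays settled. Singletons are settled, and $V$ is settled exactly when one group remains.

**Proposition 7.2.** *An unsettled cluster is a union of groups.*

*Proof.* Consider the first call to $\mathtt{Tighten}$ that selects an edge $f$ with exactly one end in $C$. Before this call, $C$ is a union of groups. Write $\theta=\theta(C)$.

By (4) and Lemma 3.4, the density at the end of $f$ in $C$ is at least $(\Lambda-1)/(2\theta)$. It changes by at most $2/\theta$ across each of the edges that connect $C$. So it is at least $1/\theta$ throughout $C$.

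Every live edge inside $C$ with $c_e>\Lambda^2\theta$ then has $a_e\ge\Lambda^2/2$, and is selected. Thus this call settles $C$. ∎

**Proposition 7.3.** *Except with probability $O(n^2/\Lambda)$, every cluster of size at most $s$ is settled after iteration $s$.*

*Proof.* We use induction on $s$. Fix a cluster $C$ with $s/2<|C|\le s$, and let $\theta=\theta(C)$. Let $C'\subseteq C$ be a minimal cluster of size greater than $s/2$. Except with probability $1/\Lambda$, some trial picks $x\in C'$. We follow the first such trial for as long as $C$ is unsettled.

Every cluster inside $C$ that misses $x$ is either disjoint from $C'$ or strictly inside it. It therefore has size at most $s/2$, and is settled.

Let $K=[x]$. By Proposition 7.2, $K\subsetneq C$. Let $\psi$ be the largest number such that edges of flow at least $\psi$ connect $x$ to a vertex outside $K$. Then $\psi>\theta$.

**Live edges are not too heavy.** We claim that
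$$c_e\le\Lambda^2\psi\quad\text{for every live edge with tail in }C.\tag{5}$$
This is clear for edges leaving $C$. A live edge inside $C$ has an end $y\notin K$. The component of $y$ under edges of flow greater than $\psi$ is a cluster inside $C$ that misses $x$. It is settled, and its boundary edges have flow at most $\psi$. This proves (5).

Some edge of flow at least $\psi$ has exactly one end in $K$. Together with (5), this gives
$$\psi/2\le\pi_H(K)\le2m\Lambda^2\psi.$$

**One probe halves $\psi$.** Suppose that $\psi\ge\Lambda^{13}\theta$. Call an edge *faint* if $c_e\le\Lambda^{-13}\psi$. All edges leaving $C$ are faint. By Fact 3.2, an excursion from $K$ crosses a faint edge with probability at most $4m\Lambda^{-13}\le\Lambda^{-12}$. In expectation it takes at most $4m\Lambda^2\le\Lambda^3$ steps from groups in $C$.

The length of the probe is independent of its path and has mean $\Lambda^{11}$. So the following statements hold, except with probability $O(1/\Lambda)$:

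- The probe crosses no faint edge.
- It completes its first $\Lambda^7$ excursions.
- These excursions cross every edge that a single excursion crosses with probability at least $\Lambda^{-6}$.

In the ensuing call to $\mathtt{Tighten}$, an excursion from $K$ is stopped with probability at most
$$m\Lambda^{-6}+\Lambda^{-12}+\Lambda^3\Lambda^{-15}\le\Lambda^{-5}.$$
The three terms account for leaving $F$, leaving $C$, and the random stop. That walk starts at $K$ with probability at least $1/n$. Hence $\nu(K)\ge\Lambda^4$, and $g(K)\ge\Lambda^2/(2m\psi)$.

Consider the component of $x$ under edges of flow at least $\psi/2$. By Lemma 3.4, throughout this component
$$g\ge\frac{\Lambda^2}{2m\psi}-\frac{4n}{\psi}\ge\frac{8\Lambda}{\psi}.$$
Each of its live edges thus has $a_e\ge2\Lambda$, and is selected. So the whole component joins the group of $x$, and $\psi$ at least halves.

**The trial lasts long enough.** Each of these probes returns only edges with tail in $C$ and flow in $(\Lambda^{-13}\psi,\Lambda^2\psi]$. There are at most $2s$ edges with tail in $C$. Since $\psi$ halves, each is returned at most $15\log_2\Lambda+1$ times. This fits within the trial's limit.

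The trial therefore continues until $C$ is settled or $\psi<\Lambda^{13}\theta$. In the second case, (5) shows that all live edges with tail in $C$ have flow at most $\Lambda^{15}\theta$ from then on.

**Step 2 settles $C$.** Suppose that $C$ is still unsettled, and let $e$ be a live edge inside it with $c_e>\Lambda^2\theta$. By Fact 3.2, an $e$-cycle leaves $C$ with probability at most $4m/\Lambda^2$. In expectation it takes at most $4m\Lambda^{13}$ steps from groups in $C$.

The walk of Step 2 is thus stopped during an $e$-cycle with probability at most $8m/\Lambda^2$. It starts at $[e^+]$ with probability at least $1/n$. Hence $a_e\ge\Lambda^2/(16mn)\ge2\Lambda$, and $e$ is selected. So $C$ becomes settled.

Each successful probe enlarges $K$, so we examined at most $n$ probes for each of fewer than $2n$ clusters. A union bound completes the proof. ∎

*Proof of Lemma 4.2.* By Proposition 7.3, one group remains by the end of the last iteration. By Proposition 7.1, the normalized vector $p$ is then within a factor $e^{\pm O(n^3/\Lambda)}$ of $\pi$. Return $\tilde c_e=p(e^-)P(e)$. By the choice of $\Lambda$, both the error and the failure probability are at most $\eta$. ∎
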